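# Partial conjugation and convergence of saddle functions in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Azé, Attouch and Wets proved that, in reflexive spaces and for upper modulated sequences, Mosco convergence of bivariate convex functions is equivalent to extended epi/hypo-convergence of their partial conjugates. We prove an equivalence valid in all Banach spaces and without modulation: slice convergence of proper closed convex functions amounts to two epi/hypo inequalities in which the weak\* variable is confined to bounded sets. On a product of dual spaces, sequential limits suffice exactly when both dual balls are weak\* sequentially compact. We also treat weak\* convergence in both variables. There, separability is dropped and each uniform qualification is reduced to a bound along one sequence, provided that the bounded weak\* topology replaces recovery sequences.

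*Key words:* Saddle functions, partial conjugation, epi/hypo-convergence, slice convergence, nonreflexive spaces.

RÉSUMÉ. — Dans des espaces de Banach quelconques, la slice convergence de fonctions convexes fermées propres est caractérisée par deux inégalités d'épi/hypo-convergence pour leurs conjuguées partielles, la variable faible\* restant bornée. Aucune hypothèse de modulation n'intervient. On donne aussi une version pour la topologie faible\* bornée, sous une condition de majoration le long de suites.

*Classification A.M.S.:* 49J45, 49J35, 46B10, 90C31.

---

Partial conjugation turns a convex function of two variables into a saddle function, for instance a perturbation function into a Lagrangian. Theorem 3.1 of Azé, Attouch and Wets [1] shows that it carries Mosco convergence to the extended epi/hypo-convergence of [2], and conversely. The spaces must be reflexive, and the functions or their conjugates must be upper modulated. The theory was developed further in [3], [4], [5], in finite dimensional or reflexive spaces. Without reflexivity, Mosco convergence is not preserved by conjugation [6], and its usual substitute is slice convergence [7], [8]. Bagh [9] proved that slice convergence of the convex parents implies epi/hypo-convergence. We know of no converse to this outside reflexive spaces.

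Our main result, Theorem 3.1, is an equivalence in every Banach space. It has a form that needs no modulation hypothesis and a form that contains the theorem of [1]. Theorem 3.5 determines the spaces in which the sequential limits, or the closures, of [1] can be retained.

Theorem 3.2 concerns weak\* convergence in both variables. The corresponding theorem of [1] requires separability and equi-coercivity; even for one variable, the recent sequential duality of [10] assumes equi-coercivity and a weakly compactly generated space. We allow all Banach spaces and ask, for each implication, only for a bound along one suitable sequence. In exchange, the limits are taken for the bounded weak\* topology; an example shows that the sequential statement would be false.

Both theorems come from one formula (Theorem 3.3), a partial version of the conjugacy relations for epi-limits due to Mosco [11], Joly [12] and Back [13]. Sections 1 and 2 fix the definitions. Section 3 contains the main results and ends with a characterization by approximate subgradients. Section 4 gives applications to minimax problems. No result of [1] is used in the proofs.

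## 1. CONVEX PARENTS AND THEIR EPI-LIMITS

All spaces are real, and $\psi_C$ is the indicator function of $C$. For functions $f^n$ on a locally convex space, the *upper epi-limit* is
$$\operatorname{ls}_e f^n(z)=\sup_{N\in\mathcal N(z)}\ \limsup_n\ \inf_N f^n, \tag{1.1}$$
where $\mathcal N(z)$ is the filter of neighborhoods of $z$. It is lower semicontinuous (l.sc.), and it is convex if the $f^n$ are. For a norm topology, denoted by $s$, it is the minimum of $\limsup_n f^n(z_n)$ over all sequences $z_n\to z$.

The *extended lower closure* $\underline{\rm cl}\,f$ is the l.sc. hull of $f$ if this hull never takes the value $-\infty$, and the constant $-\infty$ otherwise. We put $\overline{\rm cl}\,f=-\underline{\rm cl}(-f)$. Every finite continuous minorant of $f$ is a minorant of $\underline{\rm cl}\,f$. If $f$ is convex, $\underline{\rm cl}\,f$ is its biconjugate, and so depends on the topology only through the dual space.

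Let $X,Y$ be Banach spaces, and let $U\subset X^*$, $V\subset Y^*$ be norm closed subspaces that separate points. The case $U=X^*$, $V=Y^*$ is that of [1]; we call it the *dual setting*. The usual Lagrangian of a function on a product $E\times Y$ of Banach spaces corresponds to $X=E^*$, $U=E$, $V=Y^*$.

Let $F$ be a proper convex function on $U\times Y$ which is closed for the pairing with $X\times V$. Thus $F$ and
$$\Phi(x,v)=\sup_{u\in U,\,y\in Y}\,[\langle x,u\rangle+\langle y,v\rangle-F(u,y)]$$
are conjugate to each other. Set
$$\begin{aligned}
\overline K(u,v)&=\inf_{y\in Y}\,[F(u,y)-\langle y,v\rangle], &&(u,v)\in U\times Y^*,\\
\underline K(u,v)&=\sup_{x\in X}\,[\langle x,u\rangle-\Phi(x,v)], &&(u,v)\in X^*\times V.
\end{aligned}\tag{1.2}$$
On $U\times V$ we have $\underline K\le\overline K$. The convex-concave functions between these two form Rockafellar's equivalence class $[\underline K,\overline K]$ with convex parent $F$ [14]. Each member $K$ satisfies
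$$F(u,y)=\sup_{v\in V}[K(u,v)+\langle y,v\rangle],\qquad \Phi(x,v)=\sup_{u\in U}[\langle x,u\rangle-K(u,v)]. \tag{1.3}$$
In the dual setting, with weak\* closures in the indicated variables,
$$\underline{\rm cl}_u\overline K=\underline K,\qquad \overline{\rm cl}^{\,v}\underline K=\overline K. \tag{1.4}$$

Exchanging $(U,Y,F)$ with $(V,X,\Phi)$ exchanges $\overline K$ with $-\underline K$. This is what we mean by *symmetry*. The symbols $\Phi^n,\underline K^n,\overline K^n$ are attached in the same way to a sequence $(F^n)$ of proper closed convex functions. The sequence is *upper modulated* if $\limsup_nF^n(z_n)<+\infty$ for some bounded sequence $(z_n)$.

DEFINITION 1.1. — *The sequence $(F^n)$ slice converges to $F$ if*
$$s\text{-}\operatorname{ls}_eF^n\le F\quad\text{and}\quad s\text{-}\operatorname{ls}_e\Phi^n\le\Phi .$$

When $X\times V$ is the dual of $U\times Y$, this is the characterization of Beer's slice convergence given in [8]. In reflexive spaces it is Mosco convergence [11].

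We denote by $\kappa$ the topology, on $X^*$ or $Y^*$, of uniform convergence on norm compact sets, that is, the bounded weak\* topology. It agrees with $w^*$ on bounded sets. The dual of $(X^*,\kappa)$ is $X$, and the equicontinuous subsets of this dual are the relatively norm compact sets. In the dual setting we also use the lower limit
$$\operatorname{li}_bF^n(u,y)=\inf_{B,C}\ \sup_{W,O}\ \liminf_n\ \inf_{(W\cap B)\times(O\cap C)}F^n. \tag{1.5}$$
Here $B\subset X^*$ is a closed ball containing $u$, $C\subset Y$ is a norm compact set containing $y$, $W$ is a weak\* neighborhood of $u$, and $O$ is a norm neighborhood of $y$. If $X$ is separable, each $B\times C$ is metrizable. Then (1.5) is the infimum of $\liminf_nF^n(u_n,y_n)$ over all sequences converging to $(u,y)$ for $w^*\times s$.

## 2. EPI/HYPO-LIMITS WITH A WEAK\* VARIABLE

Let $E$ and $Y$ be locally convex spaces, and let $Y'$ be the dual of $Y$. For functions $K^n:E\times Y'\to\overline{\mathbb R}$, define
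$$(e/h\text{-}\operatorname{ls}K^n)(u,v)=\sup_{N\in\mathcal N(u)}\ \sup_B\ \inf_W\ \limsup_n\ \sup_{v'\in W\cap B}\ \inf_{u'\in N}K^n(u',v'), \tag{2.1}$$
where $B$ runs over the equicontinuous subsets of $Y'$ and $W$ over the weak\* neighborhoods of $v$. This is the upper limit of [2], with the weak\* variable restricted to equicontinuous sets. When $Y$ is normed, these are the bounded sets.

If the $K^n$ are convex in $u$, so is (2.1). Indeed, take $N=u+N_0$ with $N_0$ convex. The innermost infimum is then convex in $u$, and convexity survives suprema and downward directed infima.

Returning to the spaces of Section 1, put $L=e/h\text{-}\operatorname{ls}\overline K^n$ on $U\times Y^*$, where $U$ has its norm topology. Its symmetric counterpart on $X^*\times V$ is $M=h/e\text{-}\operatorname{li}\underline K^n$, namely
$$M(u,v)=\inf_{N\in\mathcal N(v)}\ \inf_B\ \sup_W\ \liminf_n\ \inf_{u'\in W\cap B}\ \sup_{v'\in N}\underline K^n(u',v'), \tag{2.2}$$
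with $B$ bounded in $X^*$ and $W$ a weak\* neighborhood of $u$.

In the dual setting, $L_\kappa$ and $M_\kappa$ denote the same limits with $\kappa$-neighborhoods $N$. Clearly $L_\kappa\le L$ and $M\le M_\kappa$. The sequential limits used in [1] are
$$\begin{aligned}
L_{\rm seq}(u,v)&=\sup_{v_n\xrightarrow{w^*}v}\ \inf_{u_n\xrightarrow{s}u}\ \limsup_n\overline K^n(u_n,v_n),\\
M_{\rm seq}(u,v)&=\inf_{u_n\xrightarrow{w^*}u}\ \sup_{v_n\xrightarrow{s}v}\ \liminf_n\underline K^n(u_n,v_n).
\end{aligned}$$

LEMMA 2.1. — *In the dual setting, if $\underline K\le\overline{\rm cl}^{\,v}M_\kappa$ for the weak\* closure, then $F\le\operatorname{li}_bF^n$.*

*Proof.* — Fix $u,y,v$, sets $B,C$ as in (1.5), and $\delta>0$. Let
$$N=\{v':|\langle y',v'-v\rangle|\le\delta\text{ for all }y'\in C\},\qquad O=\{y':|\langle y'-y,v\rangle|\le\delta\}.$$
For $v'\in N$, $y'\in O\cap C$ and any $u'$,
$$\underline K^n(u',v')\le F^n(u',y')-\langle y',v'\rangle\le F^n(u',y')-\langle y,v\rangle+2\delta .$$
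Comparing (2.2) with (1.5) gives $M_\kappa(u,v)+\langle y,v\rangle\le\operatorname{li}_bF^n(u,y)$.

Hence, for any real $\alpha\ge\operatorname{li}_bF^n(u,y)$, the weak\* continuous function $\alpha-\langle y,\cdot\rangle$ majorizes $M_\kappa(u,\cdot)$. It therefore majorizes the upper closure of $M_\kappa(u,\cdot)$, and so $\underline K(u,\cdot)$. By (1.3), $F(u,y)\le\alpha$. □

## 3. BICONTINUITY OF PARTIAL CONJUGATION

We first state the two convergence theorems and deduce them from Theorem 3.3 and Lemma 3.4, which are proved independently below.

THEOREM 3.1. — *Let $X,Y$ be arbitrary Banach spaces, $U,V$ as in Section 1, and $F,F^n$ proper closed convex functions on $U\times Y$. The following are equivalent:*

(i) *$(F^n)$ slice converges to $F$;*

(ii) *$L\le\overline K$ on $U\times Y^*$, and $\underline K\le M$ on $X^*\times V$;*

(iii) *one of the sequences $(F^n)$, $(\Phi^n)$ is upper modulated, and, for the norm closures,*
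$$\underline{\rm cl}_uL\le\overline K\ \text{ on }U\times Y^*,\qquad \underline K\le\overline{\rm cl}^{\,v}M\ \text{ on }X^*\times V.$$

*In the dual setting, these conditions imply that for any choice of $K^n\in[\underline K^n,\overline K^n]$, both $e/h\text{-}\operatorname{ls}K^n$ and $h/e\text{-}\operatorname{li}K^n$ lie between $\underline K$ and $\overline K$.*

*Proof.* — (i) ⇒ (ii). By Lemma 3.4 (a), $L(u,v)\le F(u,y)-\langle y,v\rangle$ for every $y$. Thus $L\le\overline K$. The other inequality follows by symmetry.

(ii) ⇒ (iii). Only the modulation needs proof. Choose points and real numbers with $F(u_0,y_0)<\alpha$ and $\Phi(x_0,v_0)<\beta$. Put $\rho=1+\max(\|u_0\|,\|v_0\|)$. By (ii),
$$\sup_{v\in Y^*}[L(u_0,v)+\langle y_0,v\rangle]\le F(u_0,y_0)<\alpha .$$
Lemma 3.4 (c) and its symmetric form give, for large $n$, points with $\|u_n-u_0\|\le1$, $\|v_n-v_0\|\le1$ and
$$F^n(u_n,y_n)+(\rho+1)\|y_n-y_0\|<\alpha,\qquad \Phi^n(x_n,v_n)+(\rho+1)\|x_n-x_0\|<\beta .$$
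Let $d_n=\|x_n-x_0\|+\|y_n-y_0\|$. By Fenchel's inequality,
$$F^n(u_n,y_n)+\Phi^n(x_n,v_n)\ge\langle x_n,u_n\rangle+\langle y_n,v_n\rangle\ge-\rho(\|x_0\|+\|y_0\|+d_n).$$
Hence $d_n<\alpha+\beta+\rho(\|x_0\|+\|y_0\|)$, and both sequences are upper modulated.

(iii) ⇒ (i). By symmetry, assume that $(\Phi^n)$ is upper modulated. Fenchel's inequality provides $c$ such that $F^n(u,y)\ge-c(1+\|u\|+\|y\|)$ for large $n$. By Theorem 3.3,
$$s\text{-}\operatorname{ls}_eF^n(u,y)=\sup_{v\in Y^*}[\underline{\rm cl}_uL(u,v)+\langle y,v\rangle]\le\sup_{v\in Y^*}[\overline K(u,v)+\langle y,v\rangle]\le F(u,y).$$
Since $F$ is proper, this shows that $(F^n)$ is upper modulated too. The symmetric argument then gives $s\text{-}\operatorname{ls}_e\Phi^n\le\Phi$.

For the last assertion, we have $e/h\text{-}\operatorname{ls}K^n\le L\le\overline K$. Given $(x,v)\in\operatorname{dom}\Phi$, take $(x_n,v_n)\to(x,v)$ in norm with $\limsup_n\Phi^n(x_n,v_n)\le\Phi(x,v)$. Inserting
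$$K^n(u',v_n)\ge\langle x_n,u'\rangle-\Phi^n(x_n,v_n)$$
in (2.1) gives $(e/h\text{-}\operatorname{ls}K^n)(u,v)\ge\langle x,u\rangle-\Phi(x,v)$. Thus $e/h\text{-}\operatorname{ls}K^n\ge\underline K$. The lower limit is treated by symmetry. □

*Remarks.* — 1. The implication (i) ⇒ (ii) is essentially that of [1, Lemma 3.3] and [9]. The contribution of Theorem 3.1 lies in the converse implications.

2. In reflexive spaces, by (1.4), the inequalities in (iii) say that $\underline{\rm cl}_uL\le K\le\overline{\rm cl}^{\,v}M$ for every $K\in[\underline K,\overline K]$. Together with Theorem 3.5 (a), this recovers [1, Theorem 3.1]. The example following that theorem in [1] shows that modulation cannot be omitted from (iii).

3. Mosco convergence cannot replace (i) in general. Take $X=\{0\}$, $Y=\ell^1$, and let $F^n$ be the $n$-th coordinate functional. By Schur's theorem, $F^n$ Mosco converges to $0$. However, $M(0)=-\infty<0=\underline K(0)$.

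We turn to weak\* convergence in both variables. Consider the following conditions.

$(\mathscr H_0)$ *There are a bounded sequence $(u_n)$ and a relatively norm compact sequence $(y_n)$ with $\limsup_nF^n(u_n,y_n)<+\infty$.*

$(\mathscr H_0^*)$ *There are a relatively norm compact sequence $(x_n)$ and a bounded sequence $(v_n)$ with $\limsup_n\Phi^n(x_n,v_n)<+\infty$.*

Assumption $\mathscr H$ of [1] requires such a sequence $(u_n)$ for *every* sequence $(y_n)$ in some ball about the origin. Its instance $y_n=0$ already gives $(\mathscr H_0)$.

THEOREM 3.2. — *Let $X,Y$ be arbitrary Banach spaces and $F,F^n$ proper closed convex functions on $X^*\times Y$. Consider the statements:*

(i) $(\kappa\times s)\text{-}\operatorname{ls}_eF^n\le F\le\operatorname{li}_bF^n$;

(ii) *$L_\kappa\le\overline K$ and $\underline K\le M_\kappa$;*

(iii) *$\underline{\rm cl}_uL_\kappa\le K\le\overline{\rm cl}^{\,v}M_\kappa$ for every $K\in[\underline K,\overline K]$, with weak\* closures.*

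*Then* (ii) ⇒ (iii). *Under $(\mathscr H_0)$,* (i) ⇒ (ii). *Under $(\mathscr H_0^*)$,* (iii) ⇒ (i).

*In particular, if $X$ is separable and $(F^n)$ epi-converges sequentially to $F$ for $w^*\times s$, then* (ii) *and* (iii) *hold with no further assumption.*

*Proof.* — (ii) ⇒ (iii) follows from (1.4).

(i) ⇒ (ii). Lemma 3.4 (a), with $E=(X^*,\kappa)$, gives $L_\kappa\le\overline K$. By $(\mathscr H_0)$, there is $c$ such that for large $n$
$$\Phi^n(x,v)\ge-c-c\|x\|-\sup_m|\langle y_m,v\rangle| ,$$
and the last term is a $\kappa$-continuous seminorm.

Apply Theorem 3.3 to $(\Phi^n)$, with $E=\{0\}$ and with $(X,s)\times(Y^*,\kappa)$ in the role of $Y$. The dual of this space is $X^*\times Y$. Its equicontinuous sets are the subsets of the products $B\times C$ in (1.5), and on these products its weak\* topology is $w^*\times s$. The partial conjugate of $\Phi^n$ is now $-F^n$, so the limit (2.1) is $-\operatorname{li}_bF^n$. Therefore
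$$(s\times\kappa)\text{-}\operatorname{ls}_e\Phi^n=(\operatorname{li}_bF^n)^*\le F^*=\Phi. \tag{3.1}$$
The symmetric form of Lemma 3.4 (a) yields $\underline K\le M_\kappa$.

(iii) ⇒ (i). Lemma 2.1 gives $F\le\operatorname{li}_bF^n$. By $(\mathscr H_0^*)$, there is $c$ such that for large $n$
$$F^n(u,y)\ge-c-\sup_m|\langle x_m,u\rangle|-c\|y\|. \tag{3.2}$$
Since $L_\kappa$ is convex in $u$, its extended closures for $w^*$ and $\kappa$ agree. Theorem 3.3, with $E=(X^*,\kappa)$, gives
$$(\kappa\times s)\text{-}\operatorname{ls}_eF^n(u,y)=\sup_v[\underline{\rm cl}_uL_\kappa(u,v)+\langle y,v\rangle]\le F(u,y).$$

Finally, weak\* convergent sequences are bounded and $\kappa$-convergent. When $X$ is separable, sequential epi-convergence to the proper function $F$ thus implies both (i) and $(\mathscr H_0)$. □

*Remark.* — Under $\mathscr H$, a sequence $(v_n)$ is bounded whenever $(x_n)$ is bounded and $\Phi^n(x_n,v_n)$ is bounded above. To see this, apply Fenchel's inequality with $y_n$ almost norming $v_n$. If $Y$ is also separable, the limit in (3.1) is therefore the sequential one of [1].

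Without $\mathscr H$, the sequential conclusion of [1, Theorem 3.2] fails even in Hilbert space. Take $X=\{0\}$ and $Y=\ell^2$. Let $S$ be the unilateral shift, $T=\operatorname{diag}(2^{-j})_{j\ge1}$, $g$ a unit vector outside the range of $T$, and $Q=I-2\langle\cdot,g\rangle g$. Put
$$A_n=T-S^n\quad(n\text{ even}),\qquad A_n=QT-S^n\quad(n\text{ odd}).$$
Then $\|A_na\|\ge\|a\|/2$. For $F^n=\psi_{\ker A_n^*}$ we thus have $\underline K^n=\overline K^n=-\psi_{\operatorname{ran}A_n}$.

If $y_n\to y$ in norm and $A_n^*y_n=0$ for infinitely many $n$, then $Ty=0$ or $TQy=0$, so $y=0$. Hence $F^n$ epi-converges to $\psi_{\{0\}}$, and $K\equiv0$.

On the other hand, suppose that $A_na_n\to v$ weakly. Then $(a_n)$ is bounded and $S^na_n\to0$ weakly. Passing to even and to odd subsequences shows that both $v$ and $Qv$ lie in $\operatorname{ran}T$. This forces $\langle v,g\rangle=0$. The sequential weak hypo/epi-limit inferior, and its upper closure, are therefore $-\infty$ at $g$, whereas $K(g)=0$.

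We now prove the formula on which both theorems rest. Let $E,Y$ be locally convex spaces and $F^n:E\times Y\to\mathbb R\cup\{+\infty\}$ convex functions, not necessarily closed. For $v\in Y'$ set $K^n(u,v)=\inf_y[F^n(u,y)-\langle y,v\rangle]$. Let $\Lambda=e/h\text{-}\operatorname{ls}K^n$ and
$$P(u,y)=\sup_{v\in Y'}[\Lambda(u,v)+\langle y,v\rangle],\qquad P_0(u,y)=\sup_{v\in Y'}[\underline{\rm cl}_u\Lambda(u,v)+\langle y,v\rangle].$$

THEOREM 3.3. — *Suppose that there are $c\in\mathbb R$ and continuous seminorms $p_0,q_0$ such that $F^n(u,y)\ge-c-p_0(u)-q_0(y)$ for all large $n$. Then*
$$\operatorname{ls}_eF^n=P=P_0 .$$

*Proof.* — Lemma 3.4 (a) gives $P_0\le P\le\operatorname{ls}_eF^n$. Let $P_0(u,y)<\alpha<+\infty$, let $p,q$ be continuous seminorms, and let $t>0$. Apply Lemma 3.4 (b) to $p_0+tp$ and $q_0+tq$. For large $n$, the resulting points satisfy $F^n(u_n,y_n)<\alpha$ and, by the assumed lower bound,
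$$t\,[p(u_n-u)+q(y_n-y)]<\alpha+c+p_0(u)+q_0(y).$$
For $t$ large enough, the bracket is less than $1$. Since $p$ and $q$ are arbitrary, $\operatorname{ls}_eF^n(u,y)\le\alpha$. □

LEMMA 3.4. — *With no lower bound on the $F^n$, the following hold for $(u,y)\in E\times Y$ and $\alpha\in\mathbb R$.*

(a) $P(u,y)\le\operatorname{ls}_eF^n(u,y)$.

(b) *If $P_0(u,y)<\alpha$ and $p,q$ are continuous seminorms, then for all large $n$ there is $(u_n,y_n)$ with*
$$F^n(u_n,y_n)+p(u_n-u)+q(y_n-y)<\alpha .$$

(c) *If $P(u,y)<\alpha$, $N$ is a convex neighborhood of $u$ and $q$ is a continuous seminorm, then for all large $n$ there is $(u_n,y_n)\in N\times Y$ with*
$$F^n(u_n,y_n)+q(y_n-y)<\alpha .$$

*Proof.* — (a) Let $\alpha>\operatorname{ls}_eF^n(u,y)$. Fix $v$, sets $N,B$ as in (2.1), and $\delta>0$. The set
$$O=\{y':|\langle y'-y,v'\rangle|\le\delta\text{ for all }v'\in B\}$$
is a neighborhood of $y$. For large $n$ there is therefore $(u_n,y_n)\in N\times O$ with $F^n(u_n,y_n)<\alpha$. Let $W=\{v':|\langle y,v'-v\rangle|\le\delta\}$. For $v'\in W\cap B$,
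$$K^n(u_n,v')\le\alpha-\langle y_n,v'\rangle\le\alpha-\langle y,v\rangle+2\delta .$$
Thus $\Lambda(u,v)+\langle y,v\rangle\le\alpha$.

(b) and (c). Let $\pi=p(\cdot-u)$ in case (b), and $\pi=\psi_N$ in case (c). Suppose that the conclusion fails for all $n$ in an infinite set $J$. For $n\in J$, the convex function
$$h_n(y')=\inf_{u'}\,[F^n(u',y')+\pi(u')]$$
then satisfies $h_n\ge\alpha-q(\cdot-y)$.

Let $B=\{v\in Y':|\langle\cdot,v\rangle|\le q\}$; this set is equicontinuous and weak\* compact. We claim that some $v_n\in B$ satisfies $h_n\ge\alpha+\langle\cdot-y,v_n\rangle$. If $h_n\equiv+\infty$, take $v_n=0$. Otherwise the function
$$g_n(z)=\inf_{y'}[h_n(y')+q(y'-z)]$$
is finite, convex and $1$-Lipschitz for $q$, with $g_n\le h_n$ and $g_n(y)\ge\alpha$. Any subgradient of $g_n$ at $y$ will do.

The claim means that
$$K^n(u',v_n)+\langle y,v_n\rangle\ge\alpha-\pi(u')\qquad(n\in J,\ u'\in\operatorname{dom}\pi). \tag{3.3}$$
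Let $v$ be a weak\* cluster point of $(v_n)_{n\in J}$. Every weak\* neighborhood of $v$ contains $v_n$ for infinitely many $n\in J$. Hence (2.1) and (3.3) give, for any point $u'$ and any neighborhood $N'\subset\operatorname{dom}\pi$ of $u'$,
$$\Lambda(u',v)+\langle y,v\rangle\ge\alpha-\sup_{N'}\pi. \tag{3.4}$$

In case (c), take $u'=u$ and $N'=N$. This gives $P(u,y)\ge\alpha$, a contradiction.

In case (b), shrinking $N'$ shows that the finite continuous function $\alpha-\langle y,v\rangle-p(\cdot-u)$ minorizes $\Lambda(\cdot,v)$ on all of $E$. It then minorizes $\underline{\rm cl}_u\Lambda(\cdot,v)$. Evaluating at $u$ gives $P_0(u,y)\ge\alpha$, again a contradiction. □

In the dual setting, the inequalities of Theorem 3.1 (iii) differ from those of [1] in two respects: the limits are not sequential, and the closures refer to the norm rather than to the pairing. The next result shows exactly when each change is needed.

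THEOREM 3.5. — *Fix Banach spaces $X,Y$ and consider the dual setting.*

(a) *The equivalences of Theorem 3.1 hold for all $F,F^n$ with $L_{\rm seq},M_{\rm seq}$ in place of $L,M$ if and only if the closed unit balls of $X^*$ and $Y^*$ are both weak\* sequentially compact.*

(b) *They hold for all $F,F^n$ with weak\* closures in* (iii) *if and only if $X$ and $Y$ are both reflexive.*

*Proof.* — (a) Assume that both balls are sequentially compact. The proofs of Theorem 3.3 and of the equivalences in Theorem 3.1 use the epi/hypo-limits only through Lemma 3.4. By symmetry, it suffices to prove this lemma for $\Lambda=L_{\rm seq}$.

For part (a), take $(u_n,y_n)\to(u,y)$ in norm realizing the upper epi-limit. Then $\langle y_n,v_n\rangle\to\langle y,v\rangle$ whenever $v_n\to v$ weak\*, and the inequality follows. For parts (b) and (c), shrink $J$ so that $(v_n)_{n\in J}$ converges weak\* to some $v$, and set $v_n=v$ for $n\notin J$. Any sequence converging to $u'$ in norm eventually lies in $N'$. Thus (3.3) again gives (3.4), and the proof ends as before.

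Conversely, suppose that the unit ball of $Y^*$ contains a sequence $(v_n)$ with no weak\* convergent subsequence. Let $F^n(u,y)=|\langle y,v_n\rangle|$ and $F=0$. Then
$$\underline K^n(u,v)=\overline K^n(u,v)=-\psi_{[-v_n,v_n]}(v),\qquad \underline K(u,v)=\overline K(u,v)=-\psi_{\{0\}}(v).$$
If $t_kv_{n_k}\to v\ne0$ weak\* with $|t_k|\le1$, a subsequence of $(t_k)$ has a nonzero limit, so a subsequence of $(v_n)$ converges. This is excluded, and hence $L_{\rm seq}\le\overline K$. The constant sequence $0$ gives $M_{\rm seq}\ge\underline K$. Yet
$$s\text{-}\operatorname{ls}_eF^n(u,y)=\limsup_n|\langle y,v_n\rangle|$$
is positive for some $y$, so (i) fails. The case of $X$ is symmetric.

(b) In reflexive spaces the two closures agree, since $L$ is convex in $u$ and $M$ is concave in $v$.

Suppose that $X$ is not reflexive. By a theorem of James [15], there are bounded sequences $(e_i)\subset X$ and $(f_j)\subset X^*$ with $\langle e_i,f_j\rangle=1$ for $j\le i$ and $\langle e_i,f_j\rangle=0$ for $j>i$. Let $C_n=\operatorname{co}\{f_1,\dots,f_n\}$ and $D=\bigcup_nC_n$, and let $C$ be the weak\* closure of $D$. Put $F^n(u,y)=\psi_{C_n}(u)$ and $F(u,y)=\psi_C(u)$.

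The sequence $(F^n)$ is upper modulated. Since $\Phi^n\le\Phi$, Lemma 3.4 (a) gives $\underline K\le M$. The same lemma gives, for $u\in D$, that $L(u,0)\le0$ and that $L(u,v)=-\infty$ when $v\ne0$. Therefore $\underline{\rm cl}_uL\le\overline K$ for the weak\* closure.

Now let $f\in C$ be a weak\* cluster point of $(f_j)$. It vanishes at every $e_i$, whereas each element of $D$ takes the value $1$ at $e_i$ for large $i$. So $f$ is at positive distance from $D$, and $s\text{-}\operatorname{ls}_eF^n(f,0)=+\infty>F(f,0)$. Thus (i) fails. The case of $Y$ is symmetric. □

We conclude with a counterpart of [1, Theorem 3.6]. Write $z=(u,y)$ and $w=(x,v)$, and set
$$S_\varepsilon=\{(z,w):F(z)+\Phi(w)\le\langle z,w\rangle+\varepsilon\}.$$
By (1.3), $(z,w)\in S_\varepsilon$ means that $(u,v)$ is an $\varepsilon$-saddle point of $K-\langle x,\cdot\rangle+\langle y,\cdot\rangle$. Define $S^n_\varepsilon$ likewise. Limits of sets are Kuratowski limits for the norm topology. The normalization is:

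(N) *There is $z_0\in\operatorname{dom}F$ such that $s\text{-}\operatorname{ls}_eF^n(z_0)\le F(z_0)\le\liminf_nF^n(z_n)$ for every sequence $z_n\to z_0$ in norm.*

THEOREM 3.6. — *In the setting of Theorem 3.1, the following are equivalent:*

(i) *$(F^n)$ slice converges to $F$;*

(ii) (N) *holds, and $S_\varepsilon=\operatorname{Lim}_nS_\varepsilon^n$ for every $\varepsilon>0$;*

(iii) (N) *holds, and $S_\varepsilon\subset\operatorname{Liminf}_nS^n_\varepsilon$ for all $\varepsilon$ in some positive sequence tending to $0$.*

*Proof.* — (i) ⇒ (ii). Let $z_n\to z$. Fenchel's inequality along the recovery sequences for $\Phi$ gives $\liminf_nF^n(z_n)\ge F(z)$, and the symmetric inequality holds for $\Phi^n$. This proves (N) and $\operatorname{Limsup}_nS^n_\varepsilon\subset S_\varepsilon$.

By (i), the closed set $\operatorname{Liminf}_nS^n_\varepsilon$ contains every pair for which the inequality defining $S_\varepsilon$ is strict. Such pairs are dense in $S_\varepsilon$. Indeed, given $(z,w)\in S_\varepsilon$, choose $w'$ with $(z,w')\in S_{\varepsilon/2}$ and move $w$ slightly toward $w'$.

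(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Below, $\varepsilon$ belongs to the given sequence. Let $G$ be the strong upper epi-limit of an arbitrary subsequence of $(F^n)$. By (N), $G(z_0)=F(z_0)$.

Given $(z,w)\in S_\varepsilon$, choose $(z_n,w_n)\in S^n_\varepsilon$ converging to it. For any $z'_n\to z'$,
$$F^n(z'_n)\ge F^n(z_n)+\langle z'_n-z_n,w_n\rangle-\varepsilon .$$
Hence
$$G(z')\ge G(z)+\langle z'-z,w\rangle-\varepsilon\quad\text{for all }z'. \tag{3.5}$$
Every $z\in\operatorname{dom}F$ occurs in some pair of $S_\varepsilon$. Using (3.5) with $z'=z_0$, and then with $z=z_0$, we see that $G$ is finite on $\operatorname{dom}F$.

We now restrict to segments, a device used in [16]. Fix $z\in\operatorname{dom}F$ and put $z_t=z_0+t(z-z_0)$. The functions $t\mapsto F(z_t)$ and $t\mapsto G(z_t)$ are finite, convex and l.sc. on $[0,1]$, hence continuous. For $0<t<1$, choose $w_\varepsilon$ with $(z_t,w_\varepsilon)\in S_\varepsilon$. By (3.5), the number $\langle z-z_0,w_\varepsilon\rangle$ is an $\varepsilon$-subgradient of both functions at $t$. These numbers stay bounded as $\varepsilon\to0$, and any cluster value is a common subgradient. The two functions therefore have the same derivative almost everywhere. Since they agree at $0$, we obtain $G(z)=F(z)$.

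Thus $s\text{-}\operatorname{ls}_eF^n\le F$. Since the subsequence was arbitrary, we also have $\liminf_nF^n(z_n)\ge F(z)$ whenever $z_n\to z\in\operatorname{dom}F$.

Finally, let $w\in\operatorname{dom}\Phi$. Choose $z$ with $(z,w)\in S_\varepsilon$, and $(z_n,w_n)\in S_\varepsilon^n$ converging to $(z,w)$. Then
$$\limsup_n\Phi^n(w_n)\le\langle z,w\rangle-F(z)+\varepsilon\le\Phi(w)+\varepsilon .$$
Letting $\varepsilon\to0$ gives $s\text{-}\operatorname{ls}_e\Phi^n\le\Phi$. □

The theorem makes no assertion about exact subgradients. For those, the theorem of Attouch and Beer [8] applies when one of $U\times Y$, $X\times V$ is the dual of the other.

## 4. SEQUENCES OF MINIMAX PROBLEMS

We work in the dual setting, with $K^n\in[\underline K^n,\overline K^n]$. By (1.3), $(u,v)$ is an $\varepsilon$-saddle point of $K^n$ when $F^n(u,0)+\Phi^n(0,v)\le\varepsilon$.

The first result, modelled on [1, Theorem 2.4], shows that passing to the topology $\kappa$ preserves the convergence of saddle points. It applies in particular under slice convergence.

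PROPOSITION 4.1. — *Assume* (iii) *of Theorem 3.2. Let $(u_n,v_n)$ be a bounded sequence of $\varepsilon_n$-saddle points of $K^n$, with $\varepsilon_n\to0$. Then every weak\* cluster point of $(u_n,v_n)$ is a saddle point of $K$, and $K^n(u_n,v_n)$ converges to the saddle value.*

*Proof.* — Let $(u,v,a,b)$ be any cluster point of the sequence
$$\big(u_n,\ v_n,\ F^n(u_n,0),\ \Phi^n(0,v_n)\big).$$
This sequence lies in a product of two weak\* compact balls and two copies of $\overline{\mathbb R}$. Lemma 2.1 and its symmetric form give $F(u,0)\le a$ and $\Phi(0,v)\le b$. In particular $a,b>-\infty$, and therefore $a+b\le0$.

Since $F(u,0)+\Phi(0,v)\ge0$, all these inequalities are equalities. So $(u,v)$ is a saddle point with value $a=-b$. Both assertions now follow from compactness, the uniqueness of the saddle value, and the inequalities
$$-\Phi^n(0,v_n)\le K^n(u_n,v_n)\le F^n(u_n,0).\qquad\square$$

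In separable spaces, a convergent subsequence can be obtained without any coercivity.

THEOREM 4.2. — *Let $X,Y$ be separable, and let $(F^n)$ satisfy $(\mathscr H_0)$ and $(\mathscr H_0^*)$. Then there are a subsequence and a proper closed convex function $F$ for which the three statements of Theorem 3.2 hold.*

*Proof.* — For $r\in\mathbb N$, the space $Z_r=\{\|u\|\le r\}\times Y$ is separable and metrizable for $w^*\times s$. On such a space every sequence of functions has an epi-convergent subsequence [17, Theorem 8.5]. By a diagonal extraction, we may assume that the restrictions of $F^n$ to $Z_r$ epi-converge, for every $r$, to a function $G_r$. Extend $G_r$ by $+\infty$.

The functions $G_r$ are convex and decrease with $r$. Hence $G=\inf_rG_r$ is convex, and $G=\operatorname{li}_bF^n$ by the sequential description of (1.5). By $(\mathscr H_0)$ and compactness, $G\not\equiv+\infty$. By $(\mathscr H^*_0)$, $G$ is minorized by the $\kappa\times s$-continuous function on the right of (3.2).

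The $\kappa\times s$-l.sc. hull $F$ of $G$ is thus proper, closed and convex, and $F\le\operatorname{li}_bF^n$. The function $(\kappa\times s)\text{-}\operatorname{ls}_eF^n$ is l.sc. and lies below every $G_r$, so it lies below $F$. This is (i) of Theorem 3.2, and the other two statements follow. □

COROLLARY 4.3. — *Let $X,Y$ be separable. Suppose that the $K^n$ have $\varepsilon_n$-saddle points $(u_n,v_n)$, with $\varepsilon_n\to0$, such that $(u_n,v_n)$ and $K^n(u_n,v_n)$ are bounded. Then, along a subsequence, $K^n$ converges in the sense of Theorem 3.2* (ii) *to a saddle function $K$ with proper closed convex parent. Along this subsequence, $(u_n,v_n)$ converges weak\* to a saddle point of $K$, and the values converge.*

*Proof.* — We have
$$F^n(u_n,0)\le K^n(u_n,v_n)+\varepsilon_n,\qquad \Phi^n(0,v_n)\le\varepsilon_n-K^n(u_n,v_n).$$
So $(\mathscr H_0)$ and $(\mathscr H_0^*)$ hold with $y_n=0$ and $x_n=0$. Extract a subsequence along which $(u_n,v_n)$ converges weak\*, and apply Theorem 4.2 and Proposition 4.1. □
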